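# THE EXACT COST OF DISTILLING A PRIVILEGED CLASSIFIER ON CANDIDATE SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In two-stage classification, a candidate generator is often distilled from a target classifier that observes more context than it does. The theory of this procedure uses the classifier's full softmax, but an implementation scores only $m$ candidates per example. We determine how much retrieval coverage this restriction costs. First, we study importance-corrected distillation on the generator's own samples. For every $m\ge2$, each of its equilibria lies within total variation distance $e_{\rm hid}/\log m$ of the ideal generator, where $e_{\rm hid}$ is the information that the hidden context carries about the class. The constant is sharp for every $m$. Second, we consider all algorithms that adaptively query $m$ scores on each of $T$ examples. For large class sets and $e_{\rm hid}\le h$, the minimax excess coverage loss is

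$$\frac{(2+o(1))\,h}{\log\big(m\cdot\min\{m,\log T\}\big)}.$$

Corrected distillation is therefore optimal, including the constant, whenever $\log T=m^{o(1)}$. Unlimited data halves the loss but cannot remove it. Finally, without the importance correction, an arbitrarily small amount of hidden information can destroy almost all coverage.

## 1 INTRODUCTION

A two-stage classifier retrieves $\kappa$ classes with a candidate generator and ranks them with a target classifier. Anonymous (2027) analyzes distillation between the stages when the generator observes $u$ and the classifier, acting as teacher, observes $(u,z)$. The coverage bounds of that work concern the KL divergence over all $N$ classes. Its experiments use a different loss: the generator samples 100 classes, and both models are normalized on that set.

Without hidden context, the difference need not change the solution, because a generator that equals the teacher agrees with it on every subset. With hidden context, the ideal generator is the teacher averaged over $z$, and averaging does not commute with normalizing on a subset. Each context should be weighted by its own partition function, which a few scores do not reveal. Moreover, the resulting bias changes the generator, which then chooses the next candidates.

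We ask how much coverage is lost in this way, and whether any algorithm could lose less with the same number of teacher scores. Our contributions are:

- We prove that every equilibrium of corrected candidate-set distillation has total variation error at most $e_{\rm hid}/\log m$. The bound is sharp for every $m\ge2$, and it requires no bound on the scores, the importance weights or $N$ (Section 4).
- We determine the minimax coverage loss over all adaptive algorithms, including its leading constant and its dependence on the number of examples (Section 5).
- We show that the uncorrected candidate-set loss admits no guarantee of this kind (Section 6).

## 2 RELATED WORK

Our results connect cross-stage distillation, finite-sample importance sampling, and learning from small slates.

### 2.1 CROSS-STAGE DISTILLATION

The corrected loss is due to Huang et al. (2023), who prove that it converges to the full KL divergence as $m\to\infty$. Its mean update is the wake-phase proposal update of reweighted wake-sleep (Bornschein & Bengio, 2015). We take the hidden-context model and the coverage loss from Anonymous (2027). Zhao & Zhu (2024) derive minimax rates for distillation when teacher and student share their input. These works do not bound the error that a fixed $m$ causes under hidden context.

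### 2.2 IMPORTANCE SAMPLING

For a given proposal, self-normalization has bias $O((1+\chi^2)/m)$ (Agapiou et al., 2017), and the necessary sample size is governed by the KL divergence $D$ (Chatterjee & Diaconis, 2018). Block & Polyanskiy (2023) show that selecting one of $m$ proposal draws has worst-case total variation error of order $D/\log m$. Flamich & Wells (2024) sharpen their upper bound. Our first bound has the same form. However, those results assume that a good proposal is given, whereas here the proposal is the unknown and is learned from its own biased output. Their lower bounds also do not apply to a learner that pools many examples.

### 2.3 LEARNING FROM SMALL SLATES

Hidden context biases preference learning (Siththaranjan et al., 2024). Cai & Zheng (2026) study symmetric games in which no response wins more than a $1/m$ share. Our equilibrium condition is an importance-weighted analogue of theirs. Chierichetti et al. (2024) prove that slates of size $\Theta(\sqrt N)$ are necessary and sufficient to learn an arbitrary random utility model to constant error. We determine the best error far below that threshold, in terms of the hidden information.

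Section 5 uses the known duality between polynomial approximation and indistinguishability (Bogdanov et al., 2016; Wu & Yang, 2016). It borrows square interpolation nodes from Špalek (2008), a Chebyshev approximation from Sachdeva & Vishnoi (2014), and the idea of blocking to reduce coefficient size from work on approximate weight (Bogdanov & Williamson, 2017).

## 3 PRELIMINARIES

### 3.1 PROBLEM SETUP AND NOTATION

Except in Section 4.2, we fix $u$ and omit it. The hidden context $z$ has an arbitrary distribution. The teacher assigns real scores $s(i,z)$ to classes $i\in[N]$, which induce $P_z(i)\propto\exp s(i,z)$. Logarithms are natural. Define

$$\bar P=\mathbb E_zP_z,\qquad e_{\rm hid}=\mathbb E_zD_{\rm KL}(P_z\|\bar P),\qquad \chi^2_{\rm hid}=\mathbb E_z\chi^2(P_z\|\bar P).$$

Full-softmax distillation returns $\bar P$. The quantity $e_{\rm hid}$ is the mutual information between $z$ and a class drawn from the teacher. For an exact teacher, its average over $u$ is the $e_{\rm hidden}$ of Anonymous (2027).

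Let $S_\kappa(Q)$ be the $\kappa$ most probable classes under $Q$. The coverage loss is $\Delta_\kappa(Q;P)=P(S_\kappa(P))-P(S_\kappa(Q))$. Since $Q(S_\kappa(Q))\ge Q(S_\kappa(P))$,

$$\Delta_\kappa(Q;P)\le2\,{\rm TV}(Q,P).\tag{1}$$

Every generator that cannot see $z$ loses some coverage. The *excess* over the best such generator is

$$\mathbb E_z\Delta_\kappa(Q;P_z)-\min_{Q'}\mathbb E_z\Delta_\kappa(Q';P_z)=\Delta_\kappa(Q;\bar P).$$

### 3.2 CORRECTED CANDIDATE-SET DISTILLATION

Let $Q={\rm softmax}(\theta)$. Draw $z$ and $m\ge2$ independent candidates $J_1,\dots,J_m\sim Q$. The corrected soft labels are

$$\omega_k=\frac{\exp(s(J_k,z))/Q(J_k)}{\sum_{l=1}^m\exp(s(J_l,z))/Q(J_l)}.\tag{2}$$

The generator's scores receive the same correction, and the loss is the KL divergence from $\omega$ to the resulting distribution. The proposal is held constant during differentiation. The negative gradient in $\theta_i$ is then $\sum_{k:J_k=i}(\omega_k-1/m)$. Its mean is $Q(i)(r_i^{(m)}(Q)-1)$, where

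$$r^{(m)}_i(Q)=m\,\mathbb E[\omega_1\mid J_1=i],\qquad \sum_iQ(i)\,r_i^{(m)}(Q)=1.\tag{3}$$

An *equilibrium* is a fully supported $Q$ at which the mean update vanishes, that is, $r^{(m)}_i(Q)=1$ for all $i$.

## 4 ERROR ANALYSIS OF CORRECTED DISTILLATION

We first bound the error of an unrestricted generator. We then treat restricted generators and finite data.

### 4.1 A SHARP BOUND AT EVERY CANDIDATE BUDGET

Given $z$, each weight $P_z(J_k)/Q(J_k)$ has mean one. Jensen's inequality therefore gives

$$r_i^{(m)}(Q)\ \ge\ g_i^{(m)}(Q):=\mathbb E_z\frac{mP_z(i)}{P_z(i)+(m-1)Q(i)}.\tag{4}$$

The function $g_i^{(m)}$ is convex in $Q$. Define the residual $\varepsilon_m(Q)=(\max_ig_i^{(m)}(Q)-1)_+$, which is zero at an equilibrium. Proofs of all results are in Appendix B.

**Theorem 4.1 (Hidden-information bound).** *For every teacher, every $m\ge2$ and every fully supported $Q$,*

$${\rm TV}(Q,\bar P)\le\frac{e_{\rm hid}}{\log m}+2\,\varepsilon_m(Q).\tag{5}$$

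*An equilibrium exists, and every equilibrium $Q$ satisfies, for all $\kappa$,*

$$\tfrac12\Delta_\kappa(Q;\bar P)\le{\rm TV}(Q,\bar P)\le\min\Big\{\frac{e_{\rm hid}}{\log m},\ \frac{\chi^2_{\rm hid}}{m-1}\Big\}.\tag{6}$$

Both divergences in (6) are measured against $\bar P$. The bound therefore assumes nothing about the quality of the proposal that training actually uses.

**Proposition 4.2 (Sharpness).** *For every $m\ge2$ and $\delta>0$, some teacher on $m+1$ classes has $e_{\rm hid}\le\log m$, $\chi^2_{\rm hid}\le m-1$, and an equilibrium $Q$ with ${\rm TV}(Q,\bar P)\ge1-2\delta$.*

### 4.2 RESTRICTED GENERATORS AND FINITE DATA

We now let $u$ vary. Let $\mathcal H$ be the set of mixtures of $M\ge2$ fixed generators $Q^1,\dots,Q^M$, whose average is fully supported for each $u$. The corresponding residual is

$$\varepsilon_{\mathcal H}(Q)=\Big(\max_{l}\ \mathbb E_u\sum_iQ^l(i|u)\,g_i^{(m)}(Q(\cdot|u))-1\Big)_+,$$

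where the expectation in (4) is conditional on $u$.

We fit the mixture to the soft labels (2) with a smoothed online EM rule of the Soft-Bayes type (Orseau et al., 2017). Start with uniform weights $\alpha_0$. At step $t$, draw a fresh $(u,z)$, sample candidates from $Q_t=\sum_l\alpha_{t,l}Q^l$, and set

$$y_l=\sum_{k=1}^m\omega_k\frac{\alpha_{t,l}Q^l(J_k|u)}{Q_t(J_k|u)},\qquad \alpha_{t+1,l}=\frac{\alpha_{t,l}+\eta y_l+\eta\gamma/M}{1+\eta+\eta\gamma}.\tag{7}$$

**Proposition 4.3 (Finite-sample guarantee).** *Let $\gamma=(M\log M/T)^{1/3}\le1$ and $\eta=\gamma^2/(2M)$. Then $\hat Q=T^{-1}\sum_{t<T}Q_t$ satisfies $\mathbb E\,\varepsilon_{\mathcal H}(\hat Q)\le15\gamma$.*

For a fixed $u$, take the $N$ point masses as base generators. Rule (7) becomes a smoothed moving average of the soft labels, and (5) yields

$$\mathbb E\,{\rm TV}(\hat Q,\bar P)\le\frac{e_{\rm hid}}{\log m}+30\Big(\frac{N\log N}{T}\Big)^{1/3}.\tag{8}$$

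A general $\mathcal H$ need not contain the teacher's marginal. Let $P^*$ be the true class distribution, $e_{\rm teacher}=\mathbb ED_{\rm KL}(P^*_{u,z}\|P_{u,z})$, and $e^\star_{\rm dist}=\inf_{Q'\in\mathcal H}\mathbb ED_{\rm KL}(P_{u,z}\|Q'(\cdot|u))$.

**Proposition 4.4 (Coverage of a restricted generator).** *For every fully supported $Q$ and every $\kappa$,*

$$\mathbb E\,\Delta_\kappa(Q(\cdot|u);P^*_{u,z})\le\sqrt{2e_{\rm teacher}}+\frac m{m-1}\sqrt{2\big(e^\star_{\rm dist}+\varepsilon_{\mathcal H}(Q)\big)}.$$

At zero residual, this is the teacher-route bound of Anonymous (2027, Theorem 5.1) for the best full-softmax student in $\mathcal H$, with only the additional factor $m/(m-1)$.

## 5 THE MINIMAX COST OF CANDIDATE SETS

Theorem 4.1 concerns one procedure. We now allow arbitrary samplers, losses and estimators.

### 5.1 THE QUERY MODEL

A learner receives $T$ independent contexts. For each one, it adaptively chooses at most $m$ classes and observes their unnormalized scores. It observes nothing else about the context. It then outputs a distribution $\hat Q$. Define

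$$\mathcal R_{\rm TV}=\inf_{\rm learner}\ \sup_{e_{\rm hid}\le h}\mathbb E\,{\rm TV}(\hat Q,\bar P),\qquad \mathcal R_{\rm cov}=\max_\kappa\ \inf_{\rm learner}\ \sup_{e_{\rm hid}\le h}\mathbb E\,\Delta_\kappa(\hat Q;\bar P).$$

The suprema range over teachers on $N$ classes.

### 5.2 MATCHING UPPER AND LOWER BOUNDS

**Theorem 5.1 (Minimax coverage loss).** *Let $m\to\infty$, and let $N,T,h$ depend on $m$ so that $N\ge m^3$, $T\ge N^2$ and $1/\log m\le h=o(\log m)$. Put $\Lambda=\log(m\cdot\min\{m,\log T\})$. Then*

$$\mathcal R_{\rm TV}=(1+o(1))\frac h\Lambda,\qquad \mathcal R_{\rm cov}=(2+o(1))\frac h\Lambda.\tag{9}$$

The theorem has three regimes.

| Number of contexts | Minimax excess coverage loss, to leading order |
|---|---|
| $\log T=m^{o(1)}$ | $2h/\log m$ |
| $\log T=m^\beta$, $0<\beta<1$ | $2h/((1+\beta)\log m)$ |
| $\log T\ge m$ | $h/\log m$ |

In the first regime, rule (7) is asymptotically minimax by (8). In every regime, it is within a factor $2+o(1)$ of optimal.

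For the upper bound, we use $m$ scores to estimate the mean update that a larger budget $W$ would produce, and apply Theorem 4.1 at budget $W$. A signed combination of updates with budgets at most $m$ reaches $\log W\sim\Lambda$ before its variance exhausts the data. For the lower bound, we hide the teacher's preferred classes in a sparse random set and choose the distribution of its density by moment matching.

## 6 THE ROLE OF THE CORRECTION

The distillation term implemented by Anonymous (2027, Appendix E.1.5) samples $m$ classes without replacement from the generator. It normalizes both models' raw scores on this set $S$, with no division by $Q$. Writing $P_{z,S}$ and $Q_S$ for these distributions, its mean dynamics are

$$\dot\theta_i=\mathbb E\big[\mathbf 1\{i\in S\}\,(P_{z,S}(i)-Q_S(i))\big].\tag{10}$$

**Proposition 6.1 (Failure without correction).** *For every $m\ge2$, $\kappa\ge1$ and $\epsilon\in(0,1/2)$, there is a teacher with two contexts such that $e_{\rm hid}$ is at most the binary entropy of $\epsilon$, and the solution of (10) from $\theta=0$ has $\Delta_\kappa(Q;\bar P)\ge1-2\epsilon$ at all sufficiently large times.*

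As $\epsilon\to0$, this loss tends to one, whereas the corrected loss in (6) tends to zero. The proposition concerns the distillation term alone on a large class set. It does not contradict the reported experiments, which also use a supervised loss.

## 7 CONCLUSION

When a teacher sees context that the generator does not, scoring only $m$ candidates has a worst-case cost that no amount of data removes. We determined this cost to leading order. Corrected distillation on the generator's own samples attains it whenever $\log T=m^{o(1)}$.

Theorem 5.1 is asymptotic and treats the teacher as a black box. Labels, access to the partition function, or a known score structure can avoid its lower bound. Our upper bounds cover unrestricted generators and finite mixtures, and we make no claim for nonconvex generator classes.

## A NOTATION

| Symbol | Meaning |
|---|---|
| $N,\ T$ | Numbers of classes and training contexts |
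| $m,\ \kappa$ | Distillation budget and retrieval budget |
| $K,\ L$ | $m-1$ and $\log m$ |
| $P_z,\ \bar P,\ Q$ | Teacher, its marginal, and generator |
| $r^{(m)},\ g^{(m)},\ \varepsilon_m$ | Mean soft-label ratio, its convex lower bound, and residual |
| $\Lambda$ | $\log(m\min\{m,\log T\})$, which lies in $[L,2L]$ |

## B PROOFS

### B.1 PROOF OF THEOREM 4.1

**Lemma B.1.** *For $w>0$ and $G=mw/(w+K)$,*

$$w\log G-(G-1)\ \ge\ L\,\frac{(w-1)^2}{w+K}=L\Big[w-1-\frac mK(G-1)\Big].$$

*Proof.* We have $G-1=K(w-1)/(w+K)$, which gives the equality. Also $m-G=mK/(w+K)>0$ and $w(m-G)=KG$. Put $\varphi(x)=x\log x-x+1$. After multiplication by $m-G$, the inequality becomes

$$K\varphi(G)+(G-1)^2\ge\frac{mL}K(G-1)^2.$$

Since $\varphi(m)=mL-K$, this is equivalent to $\varphi(G)\ge(G-1)^2\varphi(m)/(m-1)^2$. That holds because $G<m$ and

$$\frac{\varphi(x)}{(x-1)^2}=\int_0^1\frac{1-t}{1+t(x-1)}\,dt$$

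is decreasing in $x$. □

*The KL bound.* Let $I_i=\mathbb E_z[P_z(i)\log(P_z(i)/\bar P(i))]$. Each $I_i$ is nonnegative by Jensen's inequality, and $\sum_iI_i=e_{\rm hid}$.

Fix a class with $\bar p:=\bar P(i)>q:=Q(i)$. Write $p=P_z(i)$, $w=p/q$ and $G=mw/(w+K)$. Then $\delta:=\mathbb EG-1\le\varepsilon_m(Q)$. The inequality $x\log(x/y)\ge x-y$, with $x=p$ and $y=\bar pG$, gives

$$I_i\ge q\,\mathbb E[w\log G]-\bar p\,\delta.$$

Applying Lemma B.1,

$$I_i\ge L(\bar p-q)-\delta\Big[\bar p-q+\frac{mL}Kq\Big].$$

Both $1/L$ and $m/K$ are at most 2. Hence $\bar p-q\le I_i/L+2\bar p\,\varepsilon_m(Q)$. Summing over the classes with $\bar p>q$ proves (5).

*The $\chi^2$ bound.* At an equilibrium, $\mathbb E[p/(p+Kq)]\le1/m$ by (4). Cauchy–Schwarz gives

$$\bar p^2\le\mathbb E\frac p{p+Kq}\cdot\mathbb E[p(p+Kq)]\le\frac{\mathbb Ep^2+Kq\bar p}m.$$

Thus $K(\bar p-q)\le{\rm Var}(p)/\bar p$. The right sides sum to $\chi^2_{\rm hid}$ over all classes. Together with (1) and (5), this proves (6).

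*Existence.* Expand $r_i=r_i^{(m)}$ as a sum over $(J_2,\dots,J_m)$. Each term is $\prod_{k\ge2}Q(J_k)$ times a bounded factor that is continuous wherever this product is positive. Hence $r_i$ extends continuously to the closed simplex, with $r_i=m$ when $Q(i)=0$. By Brouwer's theorem, the map

$$Q(i)\mapsto\frac{Q(i)+(r_i-1)_+}{1+\sum_j(r_j-1)_+}$$

has a fixed point. If some $r_j>1$ there, then $Q(i)\propto(r_i-1)_+$, contradicting (3). So all $r_i\le1$. This forces full support, and (3) then forces $r_i=1$ for all $i$. □

### B.2 PROOF OF PROPOSITION 4.2

Use classes $0,\dots,m$, and let $z$ be uniform on $\{1,\dots,m\}$. The exponentiated scores are $1$ for class $z$, $\delta$ for class $0$, and $\zeta$ for the others. Since $P_z\le m\bar P$, we have $e_{\rm hid}\le\log m$ and $\chi^2_{\rm hid}\le m-1$. Also $\bar P(0)\le\delta$.

Let $Q_y$ put mass $y$ on each nonzero class and $1-my$ on class $0$. By symmetry, the nonzero classes share a value $r(y)$, and their expected total soft label is $my\,r(y)$. In the limit $\zeta\to0$, they receive soft-label mass only if $z$ is sampled, or if neither $z$ nor $0$ is sampled. When both $z$ and $0$ are sampled, they receive strictly less than all of it. Therefore

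$$\lim_{\zeta\to0}my\,r(y)<1-(1-y)^m+(Ky)^m.$$

The right side equals $my$ when $m=2$. For $m\ge3$, it is $my-\binom m2y^2+O(y^3)$. We can thus fix $y\le\delta/m$, and then $\zeta>0$, so that $r(y)<1$.

For this $\zeta$, $r(y')\to m$ as $y'\to0$. Hence $r(y')=1$ for some $y'\in(0,y)$. By (3), $Q_{y'}$ is an equilibrium, and $Q_{y'}(0)\ge1-\delta$. □

### B.3 PROOF OF PROPOSITION 4.3

Since $y$ is a probability vector, so is every $\alpha_t$. By induction, $\alpha_{t,l}\ge\gamma/(M(1+\gamma))\ge\eta/\gamma$. Put

$$\rho_{t,l}=\mathbb E_u\sum_iQ^l(i|u)\,r_i^{(m)}(Q_t(\cdot|u)),\qquad c=1+\eta(1+\gamma).$$

Conditionally on the past, $\mathbb E_ty_l=\alpha_{t,l}\rho_{t,l}$. Convexity gives $\alpha/(\alpha+\eta y)\le1-\eta y/(\alpha+\eta)$ for $y\in[0,1]$. Hence

$$\mathbb E_t\frac{\alpha_{t,l}}{\alpha_{t+1,l}}\le c\Big(1-\frac{\eta\alpha_{t,l}\rho_{t,l}}{\alpha_{t,l}+\eta}\Big)\le c\exp\Big(-\frac{\eta\rho_{t,l}}{1+\gamma}\Big).$$

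It follows that $c^{-t}\sum_l\alpha_{t,l}^{-1}\exp\big(\frac\eta{1+\gamma}\sum_{t'<t}\rho_{t',l}\big)$ is a supermartingale that starts at $M^2$.

Let $Y=\max_lT^{-1}\sum_{t<T}\rho_{t,l}$ and $\lambda=\eta T/(1+\gamma)$. Since $\alpha_{T,l}\le1$ and $c^T\le\exp(\lambda(1+\gamma)^2)$,

$$\mathbb E\exp(\lambda\max\{Y,1\})\le(M^2+1)\exp(\lambda(1+\gamma)^2).$$

Jensen's inequality gives $\mathbb E(Y-1)_+\le3\gamma+3\log M/\lambda\le15\gamma$. Finally, (4) and the convexity of $g^{(m)}$ give $\varepsilon_{\mathcal H}(\hat Q)\le(Y-1)_+$. □

### B.4 PROOF OF PROPOSITION 4.4

Write $P=P_{u,z}$, $R=(P+KQ)/m$ and $G_i=P(i)/R(i)$. For $Q'\in\mathcal H$, sum the inequality

$$P(i)\log\frac{P(i)}{Q'(i)G_i}\ge P(i)-Q'(i)G_i$$

over $i$, and take expectations. Minimizing over $Q'$ gives $\mathbb ED_{\rm KL}(P\|R)\le e^\star_{\rm dist}+\varepsilon_{\mathcal H}(Q)$. Moreover, ${\rm TV}(P,Q)=(m/K)\,{\rm TV}(P,R)$. By (1) and the triangle inequality, the coverage loss is at most

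$$2\,\mathbb E\,{\rm TV}(P^*,P)+\frac{2m}K\,\mathbb E\,{\rm TV}(P,R).$$

Apply Pinsker's and Jensen's inequalities to both terms. □

### B.5 PROOF OF THEOREM 5.1: UPPER BOUND

By (1), $\mathcal R_{\rm cov}\le2\mathcal R_{\rm TV}$. It therefore suffices to bound $\mathcal R_{\rm TV}$ from above and $\mathcal R_{\rm cov}$ from below. Throughout, $m$ is sufficiently large. Note that $h/\Lambda\ge1/(2L^2)$.

If $\log T\le L^3$, then $\Lambda\sim L$, and (8) proves the upper bound because its second term is $O(L^{1/3}/m)$. Assume now that $\log T>L^3$. Set

$$d=\min\{m-1,\lfloor(\log T)/10\rfloor\},\quad b=\lfloor(m-1)/d\rfloor,\quad n=\lfloor d^2/(8L)\rfloor,\quad W=bn+1.$$

Then $W\le m^2$ and $W=\Theta(md/L)$, so $\log W\sim\Lambda$.

*Soft labels as moments.* Fix $Q$ and $i$. Put $J_1=i$, and draw $J_2,J_3,\dots$ independently from $Q$. Give slot $k$ the clock $E_kQ(J_k)\exp(-s(J_k,z))$, where the $E_k$ are independent standard exponentials. Among any finite set of slots, the probability that slot 1 has the smallest clock is its corrected soft label.

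Let $V$ be the probability, given $(z,E_1)$, that slot 1 has a smaller clock than slot 2. Conditional independence gives

$$r_i^{(W)}(Q)=W\,\mathbb EV^{W-1}.$$

Let $\beta_j$ indicate that slot 1 beats slots $2,\dots,j+1$, with $\beta_0=1$. Then $\mathbb E\beta_j=\mathbb EV^j$, and $m$ score queries determine $\beta_0,\dots,\beta_{m-1}$.

*Extrapolation.* Let $\Sigma_n$ be a sum of $n$ independent uniform signs, and let $\mathsf T_k$ be the Chebyshev polynomials. Substituting $x=\cos\vartheta$ shows that $x^n=\mathbb E\,\mathsf T_{|\Sigma_n|}(x)$. Define

$$\sum_{j=0}^dc_jx^j=\mathbb E\big[\mathsf T_{|\Sigma_n|}(x)\,\mathbf 1\{|\Sigma_n|\le d\}\big].$$

By Hoeffding's inequality, this polynomial is within $2\exp(-d^2/(2n))\le2m^{-4}$ of $x^n$ on $[0,1]$. The recurrence $\mathsf T_{k+1}=2x\mathsf T_k-\mathsf T_{k-1}$ gives $\sum_j|c_j|\le3^d$.

Take $x=V^b$. The statistic $W\sum_jc_j\beta_{bj}$ then estimates $r_i^{(W)}(Q)$ with bias at most $2m^{-2}$, and its magnitude is at most $m^23^d$. It needs at most $m$ queries, since $bd\le m-1$.

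*Optimization.* Run exponential weights over the classes for $T_0=\lceil m^6\log N\rceil$ rounds, with iterates $Q_t$. The gain of class $i$ is the average of the statistic at $Q_t$ over

$$n_0=\lceil2m^69^d\log(2mNT_0)\rceil$$

fresh contexts, clipped to $[0,W]$. By Hoeffding's inequality and a union bound, with probability at least $1-1/m$, every gain is within $2/m$ of $r_i^{(W)}(Q_t)$.

For arbitrary gains in $[0,W]$, exponential weights has average regret at most $W\sqrt{\log N/(2T_0)}\le1/m$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). On the event above, (3) therefore gives

$$\max_i\frac1{T_0}\sum_tr_i^{(W)}(Q_t)\le1+\frac5m.$$

By (4) and convexity, the average iterate $\hat Q$ has $\varepsilon_W(\hat Q)\le5/m$. Theorem 4.1 at budget $W$ yields

$$\mathbb E\,{\rm TV}(\hat Q,\bar P)\le\frac h{\log W}+\frac{11}m=(1+o(1))\frac h\Lambda.$$

The learner uses $NT_0n_0$ contexts. Since $N\le T^{1/2}$, $9^d\le T^{0.22}$ and $m=T^{o(1)}$, this is at most $T$. □

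### B.6 PROOF OF THEOREM 5.1: LOWER BOUND

**Lemma B.2.** *Let $d\ge1$ be an integer, $0<a\le1/6$, $0<\tau\le1$ and $p_0=a\tau/d^2$. There are probability measures $\nu_0,\nu_1$ on $\{0\}\cup[p_0,\tau]$ with equal moments through order $d$, such that $\nu_0(\{0\})\ge1-4a$ and $\nu_1(\{0\})=0$.*

*Proof.* Lagrange interpolation at $a,1^2,\dots,d^2$ gives $f(0)=\ell_0f(a)+\sum_{k=1}^d\ell_kf(k^2)$ for all polynomials of degree at most $d$. Here $\ell_0>0$, and for $k\ge1$,

$$|\ell_k|=\frac a{k^2-a}\cdot\frac{2(d!)^2}{(d-k)!\,(d+k)!}\le\frac{2a}{(1-a)k^2}.$$

Hence $\sum_{k\ge1}|\ell_k|\le4a$. The signed measure $\delta_0-\ell_0\delta_a-\sum_k\ell_k\delta_{k^2}$ annihilates these polynomials. Its positive and negative parts have equal mass, at most $1+4a$. Normalize them and multiply the nodes by $\tau/d^2$. □

*Parameters.* Fix $\xi\in(0,1)$, and set

$$\epsilon=(1-\xi)\frac h\Lambda,\quad B=\Big\lfloor\sqrt{L/\max\{h,1\}}\Big\rfloor,\quad d=\min\{m,\lceil\log_2(mT)\rceil\},\quad n=\Big\lfloor\frac{N-1}{2B}\Big\rfloor.$$

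Apply Lemma B.2 with $a=B^{-2}$ and $\tau=d/(12m)$, so that $p_0=1/(12B^2md)$. The hypotheses imply

$$B\to\infty,\quad B\epsilon\to0,\quad B\log(1/\epsilon)=o(L),\quad np_0\to\infty,\quad\log(2/p_0)\sim\Lambda.\tag{11}$$

*The teachers.* Choose disjoint blocks $A_1,\dots,A_B,D_1,\dots,D_B$ of $n$ classes each, and one further class $\star$. For $b\in\{0,1,\dots,B\}$, teacher $b$ has the following context types. Here a weight is an exponentiated score, and every unspecified weight is $\zeta^2$.

- Each type $j\in[B]$ has probability $\epsilon$. Draw $p\sim\nu_1$ if $j=b$, and $p\sim\nu_0$ otherwise. Each class of $A_j$ is independently *active* with probability $p$. Active classes have weight $1$, and the classes of $D_j$ have weight $\zeta$.
- With probability $(B-2)\epsilon$, all classes in $\bigcup_jA_j$ have weight $1$.
- With probability $\pi=1-2(B-1)\epsilon$, class $\star$ has weight $1$.

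The context consists of the type and the active set, so it takes finitely many values. The marginal and $e_{\rm hid}$ are therefore continuous as $\zeta\to0$. We compute them in this limit and then fix a sufficiently small $\zeta>0$. In the limit, a teacher in a type-$j$ context is uniform on the active set if that set is nonempty, and uniform on $D_j$ otherwise.

*Hidden information.* The entropy of the type is at most $2B\epsilon(1+\log(1/\epsilon))$. Given type $j$, let $X$ be the number of active classes. The KL divergence from the teacher to the uniform distribution on $A_j\cup D_j$ is

$$\log2+\mathbf 1\{X>0\}\log\frac nX\ \le\ \log2+\mathbf 1\{p>0\}\log\frac{2n}{X+1}.$$

Its expectation bounds the conditional mutual information. For $p>0$, we have $\mathbb E[1/(X+1)\mid p]\le1/(np_0)$. The chain rule, Jensen's inequality and (11) give

$$e_{\rm hid}\le2B\epsilon\Big(1+\log\frac1\epsilon\Big)+B\epsilon\log2+\epsilon(1+4aB)\log\frac2{p_0}=(1+o(1))\epsilon\Lambda<h.$$

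*Indistinguishability.* Teachers $b\ge1$ and $0$ differ only in contexts of type $b$. Given $p$, the activity bits are i.i.d. We can therefore answer any adaptive learner from the type and one string of $m$ Bernoulli$(p)$ bits, using the next bit whenever it queries a new class of the relevant block.

A string with $k$ ones has conditional probability $p^k(1-p)^{m-k}$. Summed over all strings, the absolute coefficients of $p^j$ total $\binom mj2^j$. The $j$th moments of $\nu_0$ and $\nu_1$ agree for $j\le d$ and otherwise differ by at most $\tau^j$. The $\ell_1$ distance between the two laws of the string is thus at most

$$\sum_{j=d+1}^m\binom mj(2\tau)^j\le\sum_{j=d+1}^m\Big(\frac{6m\tau}j\Big)^j\le\sum_{j=d+1}^m2^{-j}\le\frac1{mT}.$$

The sums are empty when $d=m$. Over $T$ contexts, the laws of the learner's output under teachers $b$ and $0$ differ by at most $1/m$ in total variation, for every $\zeta$.

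*Coverage.* For $b\ge1$, the marginal of teacher $b$ is within total variation distance $\epsilon(4aB+\exp(-np_0))=o(\epsilon)$ of the distribution $P_b^\circ$ that is uniform within blocks and has

$$P_b^\circ(\star)=\pi,\qquad P_b^\circ(A_j)=\epsilon\Big(1-\frac2B+\mathbf 1\{j=b\}\Big),\qquad P_b^\circ(D_j)=\epsilon\,\mathbf 1\{j\ne b\}.$$

Take $\kappa=Bn+1$. Under $P_b^\circ$, the set $\{\star\}\cup A_b\cup\bigcup_{j\ne b}D_j$ has mass

$$\pi+(B-1)\epsilon+2\epsilon(1-1/B).$$

Averaged over $b\in[B]$, every block has mass $\epsilon(1-1/B)$. Since $\pi\to1$, any fixed set of size $\kappa$ has average mass at most $\pi+(B-1)\epsilon$. Hence every $Q$ satisfies

$$\frac1B\sum_{b=1}^B\Delta_\kappa(Q;P_b^\circ)\ge2\epsilon(1-1/B).$$

Apply this to the learner's output under teacher $0$. Changing the law of the output to its law under teacher $b$ costs at most $1/m=o(\epsilon)$. Replacing $P^\circ_b$ by the true marginal costs $o(\epsilon)$, because $\Delta_\kappa(Q;\cdot)$ is 2-Lipschitz in total variation. Some admissible teacher therefore has expected excess coverage loss at least $(2-o(1))(1-\xi)h/\Lambda$. Since $\xi$ is arbitrary, (9) follows. □

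### B.7 PROOF OF PROPOSITION 6.1

Take $\kappa$ relevant classes, $\kappa$ decoys and $n$ background classes. In both contexts, decoys have weight $v=2m/\epsilon$ and background classes have weight $1$. Relevant classes have weight $n^2$ in a context of probability $1-\epsilon$, and weight $1$ in the other. Then $e_{\rm hid}$ is at most the entropy of $z$. As $n\to\infty$, the relevant classes have total marginal mass tending to $1-\epsilon$, and the decoys have mass tending to $0$.

By symmetry, the logits under (10) remain equal within each group. Let $x$ and $y$ be the relevant and decoy logits minus the background logit. The following estimates hold uniformly on $[-1,\log v+1]^2$.

A given relevant class is sampled with probability $me^x/n+O(n^{-2})$, and a given decoy with probability $me^y/n+O(n^{-2})$. Two or more non-background classes are sampled with probability $O(n^{-2})$. The derivatives in (10) sum to zero, so each background logit has derivative $O(n^{-2})$. Hence

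$$n\dot x=me^x\Big[1-\epsilon+\frac\epsilon m-\frac{e^x}{e^x+K}\Big]+O(1/n),\qquad n\dot y=me^y\Big[\frac v{v+K}-\frac{e^y}{e^y+K}\Big]+O(1/n).$$

The brackets are strictly decreasing. Their zeros are $x^*=\log(m/\epsilon-K)>0$ and $y^*=\log v>x^*+\log2$. For large $n$, whenever a coordinate is at least $0.1$ from its zero, it moves toward that zero at a speed bounded away from zero. The trajectory from $(0,0)$ therefore stays in the square, and both coordinates eventually remain within $0.1$ of their zeros.

From then on, $y>\max\{x,0\}$, so the generator retrieves exactly the decoys. Its excess coverage loss is at least $1-2\epsilon$ for large $n$. □
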